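\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title[Signed generating functions for MOILP]{Limits of signed rational
generating functions for multiobjective linear integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiple objective optimization, integer programming, generating
functions, lower bounds}
\subjclass[2020]{90C29, 90C10, 05A15}

\begin{document}

\begin{abstract}
Blanco and Puerto showed that, for a fixed number $n$ of variables and any number
of objectives, the nondominated solutions of a bounded integer linear program are
encoded by a short sum of rational functions. This paper studies how short the sum
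can be when its coefficients are $\pm1$, as in Barvinok's theorem. We prove that
$n2^{n+1}$ binomials per denominator suffice for a polynomial time construction,
and that with fewer than $2^{n-1}$ some biobjective problems need exponentially
many terms. Polynomially many signed terms with $n$ binomials each suffice in
general exactly when $n\le2$. We also prove that, for $n\ge7$ and any fixed number
of binomials, problems with $k$ objectives and size $k^{1+o(1)}$ can need
$k^{2^{n-7}-o(1)}$ signed terms. The lower bounds use no complexity hypothesis.
For arbitrary coefficients they bound the number of terms plus the sum of the
moduli of the coefficients.
\end{abstract}

\maketitle

\section*{Introduction}

A finite set $S\subset\Z^n$ is determined by its generating function
$f(S;z)=\sum_{\alpha\in S}z^\alpha$. Barvinok \cite{B94,BP99} proved that, if $n$
is fixed and $S$ is the set of integer points of a rational polytope, then $f(S;z)$
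can be written in polynomial time as a sum of fractions
$\pm z^u/\prod_{j=1}^n(1-z^{v_j})$. Barvinok and Woods \cite{BW03} extended this to
projections of the integer points of a polytope in $\R^d$. Their fractions have
rational coefficients in place of signs, and a number of binomials that they
estimate as $d^{O(d)}$.

These results apply to multiobjective integer linear programs (MOILP), because the
dominated solutions form such a projection. De Loera, Hemmecke and K\"oppe
\cite{DHK09} encoded the set $X_E$ of nondominated solutions in polynomial time
when both the number $n$ of variables and the number $k$ of objectives are fixed.
Blanco and Puerto \cite[Theorem 3.1]{BP07} showed that it is enough to fix $n$.
Their digging procedure then expands each fraction of $f(X_E;z)$ as though it had
Barvinok's original form, with a sign and $n$ binomials.

The aim of this paper is to find out how far that encoding can be improved. Call a
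sum \emph{signed} if its coefficients are $\pm1$. Let $\sigma(n)$ be the least
number of binomials per denominator with which $f(X_E;z)$ is always a signed sum of
polynomially many terms. The results above do not say that $\sigma(n)$ is finite.
We prove that
\[
\sigma(2)=2,\qquad 2^{n-1}\le\sigma(n)\le n\,2^{n+1}\quad(n\ge2).
\]
So Barvinok's form is lost from three variables on, and $\sigma(n)$ is determined up
to a factor $4n$. The upper bound holds for any number of objectives, while two
objectives give the lower bound. We also show that no fixed number of binomials
brings the degree of the polynomial that counts the signed terms below $2^{n-7}$
(for $n\ge7$), even if the number of constraints is bounded in terms of $n$.

The earlier lower bounds that we know of either prescribe the denominator or assume
a complexity hypothesis. Sz\'ekely and Wormald \cite{SW86} showed that semigroups
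with four generators can have long numerators over their natural denominator.
Nguyen and Pak \cite{NP18} proved that the squares, and certain unions and
projections of sets with short generating functions, have no short generating
function unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. They also proved NP-hardness
of optimization over the Pareto set, in fixed dimension, when one objective is
quadratic \cite{NPhard}. Kowalik et al.\ \cite{K23} showed, under the Exponential
Time Hypothesis, that the degree of the running time for integer cone membership
must be exponential in the dimension. Our bounds are unconditional, allow arbitrary
exponents, and concern sets that do have short generating functions.

They have one restriction which those of \cite{NP18} do not have. A coefficient is
charged by its modulus and not by its number of bits. Hence they do not exclude
shorter sums with very large coefficients, which the format of \cite{BW03} permits.
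Our upper bound shows that such coefficients are never needed to obtain polynomial
size.

Section 1 gives two tools, one for building signed sums and one for ruling them
out. Section 2 states the multiobjective problem and settles the case of two
variables. In Section 3 we construct the signed encoding of $X_E$. Section 4
contains the lower bound on the number of binomials, and Section 5 the lower bound
on the number of terms.

\section{Signed rational functions}

A \emph{representation} of a rational function $F$ is an identity
\[
F(z)=\sum_{i\in I}\gamma_i\frac{z^{u_i}}{\prod_{j=1}^{s_i}(1-z^{v_{ij}})},
\qquad \gamma_i\in\mathbb C,\quad u_i\in\Z^n,\quad v_{ij}\in\Z^n\setminus\{0\}.
\]
Its \emph{index} is $\max_i s_i$, as in \cite{NP18}, and its \emph{weight} is
$\sum_i\max\{1,|\gamma_i|\}$. The vectors $v_{ij}$ are its \emph{steps}. It is
\emph{signed} if every $\gamma_i$ is $\pm1$, and then the weight is the number of
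terms.

We use three standard facts about fixed dimension. Integer programs can be solved
in polynomial time \cite{L83}. The integer hull of a rational polytope can be
computed in polynomial time \cite{CHKM92,H89}. Finally, a rational hyperplane
arrangement has polynomially many faces, and they can be listed in polynomial time.
By the last fact, the integer points of a bounded Boolean combination of halfspaces
can be partitioned into the integer points of polynomially many polytopes, each
contained in one face of the arrangement.

Write a rational polytope as $Q=\{p\in\R^D:t_i(p)\ge1,\ i=1,\dots,m\}$, where the
$t_i$ are affine functions with integer coefficients. An integer point lies in $Q$
as soon as all $t_i$ are positive at it. The \emph{cells} of $Q$ are the nonempty
sets
\[
Q_e=\{p\in\R^D:2^{e_i}\le t_i(p)\le2^{e_i+1}-1,\ i=1,\dots,m\},\qquad e\in\Z^m_+ .
\]
They are disjoint and cover $Q\cap\Z^D$. They are cut out by polynomially many
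hyperplanes, so for fixed $D$ they can be listed in polynomial time. This
subdivision comes from the study of integer hulls \cite{HL83,CHKM92}.

Coefficients other than $\pm1$ enter \cite{BW03} when a monomial substitution sends
a step to zero. The first lemma avoids this by keeping the steps short. It uses the
idea of stopping Barvinok's decomposition early, for which see \cite{K07}.

\begin{lemma}\label{lem:inj}
Let $D$ be fixed. Let $Q\subset\R^D$ be a rational polytope of dimension at most
$s$, and let $\pi:\Z^D\to\Z^n$ be an affine map that is injective on $Q\cap\Z^D$.
Then a signed representation of $f(\pi(Q\cap\Z^D);z)$ of index at most $s$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
It is enough to treat one cell $Q_e$ that contains an integer point $p$. Let $K$ be
its integer hull, and let $v\in K-K$ be a nonzero integer vector. Translation by $v$
changes $t_i$ by at most $2^{e_i}-1$. Hence $p+v\in Q$ and $\pi(p+v)\ne\pi(p)$, so
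the linear part of $\pi$ does not vanish at $v$. It therefore suffices to represent
$f(K\cap\Z^D;z)$ with all steps in $K-K$, and then to apply $\pi$ term by term.

Let $r=\dim K\le s$; the case $r=0$ is trivial. We work in the lattice of the affine
hull of $K$, with the norm whose unit ball is $K-K$. By Brion's theorem \cite{Br88},
the generating function of $K$ is the sum of those of its vertex cones. Triangulate
each vertex cone, using the edge vectors of $K$ as generators. They have norm at
most $1$.

Suppose that a simplicial cone has generators $v_1,\dots,v_r$ of norm at most $1$,
with determinant of absolute value $\Delta>(2r)^r$. By Minkowski's theorem there is
a nonzero integer vector $v=\sum\lambda_jv_j$ with all $|\lambda_j|\le\Delta^{-1/r}$.
We choose its sign so that some $\lambda_j$ is positive. As in \cite{B94}, the cone
is then, modulo cones of lower dimension, a signed sum of the cones obtained by
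replacing one $v_j$ by $v$. Their determinants are at most $\Delta^{1-1/r}$ in
absolute value, and $\|v\|\le r\Delta^{-1/r}\le1$. After $O(\log\log\Delta)$ rounds
we have polynomially many cones, with generators in $K-K$ and determinants at most
$(2r)^r$ in absolute value.

The identity becomes exact when suitable facets of these cones are removed
\cite[Theorem 3]{KV08}. The generating function of such a half-open cone has the
generators as steps, and its numerator is the sum of the at most $(2r)^r$ monomials
of its fundamental parallelepiped.
\end{proof}

The second lemma finds a point at which $f(S;z)$ is large although no denominator is
small.

\begin{lemma}\label{lem:torus}
Let $s,\omega,h$ be positive integers and put $T=16s\omega h$. Let $S\subset\Z^n$ be
finite and nonempty, and consider a representation of $f(S;z)$ of index at most $s$
and weight at most $\omega$. Suppose that a finite nonempty set $G\subset\Z^n$ has
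the following properties.
\begin{enumerate}
\item[(a)] $|G\cap(G+\alpha)|\ge|G|/2$ for every $\alpha\in S$.
\item[(b)] For every step $v$ and every $g\in G$, at most $h$ integers $l$ with
$|l|<T$ satisfy $g+lv\in G$.
\end{enumerate}
Then $|S|\le4\omega T^s$.
\end{lemma}

\begin{proof}
On the torus $|z_1|=\dots=|z_n|=1$, let $\mu$ be the probability measure with
density $|f(G;z)|^2/|G|$ with respect to Haar measure. Then
$\int z^\alpha\,d\mu=|G\cap(G+\alpha)|/|G|$ for all $\alpha\in\Z^n$. By (a),
$\int f(S;z)\,d\mu\ge|S|/2$. Since $|f(S;z)|\le|S|$ everywhere, the set where
$|f(S;z)|\ge|S|/4$ has measure at least $1/3$.

For a step $v$, put $D_v=\sum_{l=0}^{T-1}z^{lv}$. By (b),
\[
\int|D_v|^2\,d\mu=\frac1{|G|}\sum_{l,l'=0}^{T-1}|G\cap(G+(l-l')v)|\le Th .
\]
If $|1-z^v|\le1/T$, then $|D_v-T|\le\sum_{l<T}l/T\le T/2$, so $|D_v|\ge T/2$. By
Markov's inequality, the set where $|1-z^v|\le1/T$ has measure at most
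$4h/T=1/(4s\omega)$.

There are at most $s\omega$ steps, and $1/4<1/3$. Hence at some point of the torus
$|f(S;z)|\ge|S|/4$ and $|1-z^v|>1/T$ for every step $v$. At that point the
representation gives $|f(S;z)|\le\omega T^s$.
\end{proof}

\section{Multiobjective integer linear problems}

An instance consists of $A\in\Z^{m\times n}$, $b\in\Z^m$ and $C\in\Z^{k\times n}$
such that $P=\{x\in\R^n:Ax\le b,\ x\ge0\}$ is bounded. Its \emph{size} is the binary
length of these data. The problem is
\[
\max\ (c_1x,\dots,c_kx)\qquad\text{subject to }x\in P\cap\Z^n,
\]
where $c_1,\dots,c_k$ are the rows of $C$. A feasible point $y$ \emph{dominates} $x$
if $Cy\ge Cx$ and $Cy\ne Cx$, and $X_E$ is the set of feasible points that are not
dominated. A translation multiplies $f(X_E;z)$ by a monomial, so we disregard the
condition $x\ge0$ in our examples.

We define $\sigma(n)$ as the least $s$ with the following property: there is a
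polynomial $p$ such that, for every instance with $n$ variables and size $L$, the
function $f(X_E;z)$ has a signed representation of index at most $s$ with at most
$p(L)$ terms.

\begin{theo}\label{theo:plane}
For $n\le2$ and any number of objectives, a signed representation of $f(X_E;z)$ of
index at most $n$ can be computed in polynomial time.
\end{theo}

\begin{proof}
Replace $P$ by its integer hull. The set $K=\{g:Cg\ge0,\ \sum_ic_ig>0\}$ is a convex
cone without the origin, and $y$ dominates $x$ exactly when $y\in x+K$. If $P$ is a
polygon, then for each edge inequality $ax\le a_0$ let $g_a$ minimize $ag$ over
$K\cap\Z^2$, whenever the minimum exists. We claim that a feasible $x$ is dominated
if and only if a vertex of $P$ dominates it or $x+g_a\in P$ for some $a$.

Sufficiency is clear. Suppose that $y$ dominates $x$ and no vertex does. The ray from
$x$ through $y$ leaves $P$ at a point $y^*\in x+K$, which cannot be a vertex. So $P$
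is a polygon, $y^*$ is interior to an edge with inequality $ax\le a_0$, and $x$ is
not on the line of this edge. The convex set $x+K$ contains $y^*$ but neither
endpoint of the edge, so it meets that line only inside the edge.

It follows that $a$ is positive on $K$. Otherwise, since $a(y-x)>0$, some $g\in K$
would have $ag=0$, and $x+K$ would contain the ray $y^*+\R_+g$. Thus $g_a$ exists and
$0<ag_a\le a(y-x)\le a_0-ax$. So $x+g_a$ lies between $x$ and a point of the edge,
which proves the claim.

By the claim, $X_E$ is the set of integer points of a Boolean combination of
polynomially many halfspaces. Partition it into polytopes and apply Lemma
\ref{lem:inj} with $\pi$ the identity.
\end{proof}

\begin{remark}[Layers]\label{rem:layers}
Our examples use the usual encoding of a disjunction by binary variables; compare
\cite[Lemma 4.4]{NPalt}. For $\beta\in\{0,1\}^p$, let $P_\beta\subseteq[-M,M]^d$ be
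polytopes, possibly empty. The union of the \emph{layers}
$(P_\beta\cap\Z^d)\times\{\beta\}$ is the set of integer points of one polytope.
Indeed, impose $(x,y)\in[-M,M]^d\times[0,1]^p$, and replace each inequality
$ax\le a_0$ of $P_\beta$ by
\[
ax\le a_0+M'\Big(\sum_{l:\,\beta_l=0}y_l+\sum_{l:\,\beta_l=1}(1-y_l)\Big),
\]
where $M'$ bounds $|ax-a_0|$ on $[-M,M]^d$.
\end{remark}

\section{A signed expression for the set of nondominated solutions}

We first prove a signed version of the projection theorem. As in \cite{L83,K92},
directions in which a fiber is long are factored out. The factor $2^n$ comes from the
parity argument of Doignon and Scarf \cite{D73,S77}.

\begin{theo}\label{theo:proj}
Let $d$ and $n\ge1$ be fixed. Given a rational polytope $Q\subset\R^d\times\R^n$, let
$S$ be the set of $x\in\Z^d$ such that $(x,y)\in Q$ for some $y\in\Z^n$. A signed
representation of $f(S;z)$ of index at most $d+(n-1)2^{n+1}+2$ can be computed in
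polynomial time.
\end{theo}

\begin{proof}
Assume $Q\ne\emptyset$, write $Q=\{t_i\ge1\}$ as in Section 1, and let $a_i$ be the
vector of coefficients of $y$ in $t_i$. A point $p\in Q$ and a cell $Q_e$ define
norms on $\R^n$ by
\[
\|v\|_p=\max_i\frac{|a_iv|}{t_i(p)},\qquad\|v\|_e=\max_i\frac{|a_iv|}{2^{e_i}}.
\]
If $p\in Q_e$, then $\|v\|_p\le\|v\|_e\le2\|v\|_p$. Put
\[
q=(16n^2)^{n+1},\qquad\varepsilon_j=(16n^2)^j/q\quad(0\le j\le n),\qquad B=(2q)^n .
\]
Thus $q$ is even and $1/q\le\varepsilon_j\le1/(16n^2)$.

We shall often \emph{round along} a subspace $V$ that is spanned by integer vectors
of norm at most $\eta$. This moves a point of $\Z^n+V$ to an integer point, by a
vector of $V$ of norm at most $n\eta/2$. In particular, let $p=(x,\bar y)\in Q$ with
$x\in\Z^d$ and $\bar y\in\Z^n+V$, and suppose that $\eta\le1/n$ for the norm
$\|\cdot\|_p$. Then rounding gives $y\in\Z^n$ with
\begin{equation}\label{eq:round}
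t_i(x,y)\ge t_i(p)/2>0\quad\text{for all }i,\qquad\text{and so }(x,y)\in Q .
\end{equation}

\emph{Step 1: flats and pieces.} The \emph{depth} of a cell $Q_e$ is the largest $j$
for which there are $j$ linearly independent integer vectors with
$\|v\|_e\le\varepsilon_j$. Choose such vectors, by integer programming, and let $W_e$
be their span. A \emph{flat over} $x\in\Z^d$ is an affine space $y+W_e$, with
$y\in\Z^n$, that contains a real point $\bar y$ with $(x,\bar y)\in Q_e$. Every
$x\in S$ has a flat over it, and by \eqref{eq:round} the converse holds.

For each subspace $W$ that occurs, of dimension $j$ say, fix a linear map $\pi_W$
with kernel $W$ that maps $\Z^n$ onto $\Z^{n-j}$. We identify a flat of direction $W$
with its image $g\in\Z^{n-j}$. The pairs $(x,g)$ such that $g$ is a flat of direction
$W$ over $x$ are the integer points of
\[
\bigcup_{e:\,W_e=W}(\mathrm{id}\times\pi_W)(Q_e).
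\]
Partition these integer points by polynomially many polytopes, each contained in one
member of the union. Then split each part according to the class of $g$ modulo $q$.
We call the resulting sets \emph{pieces of depth $j$}.

A piece has at most one point over each $x$. Otherwise $j<n$, and a cell $Q_e$ with
$W_e=W$ contains points $(x,y)$ and $(x,y')$ for which $v=(y-y')/q$ lies in $\Z^n+W$
but not in $W$. Here $\|v\|_e\le1/q$. Rounding $v$ along $W$ gives an integer vector
outside $W$ of norm at most $(1+n/2)\varepsilon_j\le\varepsilon_{j+1}$. This
contradicts the definition of depth.

\emph{Step 2: the flats of largest dimension are few.} Fix $x\in S$, and let $j$ be
the largest dimension of a flat over $x$. Call the flats of this dimension \emph{top
flats}. For each direction $W$ of a top flat, let $G_W\subset\Z^{n-j}$ be the set of
integer points in the convex hull of the top flats of direction $W$. Let $\kappa_W$
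be the number of classes modulo $2$ met by $G_W$. We claim that
\begin{equation}\label{eq:few}
\sum_W\kappa_W\le2^{n-j},\qquad\sum_W|G_W|\le B .
\end{equation}
This is trivial for $j=n$, so let $j<n$. The maximality of $j$ has the following
consequence.
\begin{quote}
$(*)$ Let $p=(x,\bar y)\in Q$, let $V$ be spanned by integer vectors with
$\|v\|_p\le\varepsilon_{j+1}/4$, and let $\bar y\in\Z^n+V$. Then $\dim V\le j$.
\end{quote}
Indeed, \eqref{eq:round} gives an integer point $(x,y)$ whose cell $Q_e$ satisfies
$\|\cdot\|_e\le4\|\cdot\|_p$. If $\dim V>j$, this cell has depth greater than $j$,
and $y+W_e$ is a flat over $x$ of dimension greater than $j$.

Let $g\in G_W$. By Carath\'eodory's theorem there is a point $p_g=(x,y_g)$ with
$\pi_Wy_g=g$ that is a convex combination of at most $n+1$ points from cells with
$W_e=W$. One of them has coefficient at least $1/(2n)$. So $W$ is spanned by integer
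vectors with $\|v\|_{p_g}\le2n\varepsilon_j$. Now take also $g'\in G_{W'}$, and let
$p=(x,\bar y)$ be the midpoint of $p_g$ and $p_{g'}$. Then $W$ and $W'$ are spanned by
integer vectors with $\|v\|_p\le4n\varepsilon_j\le\varepsilon_{j+1}/4$. Moreover
$\|y_g-y_{g'}\|_p\le2$.

Suppose first that $W\ne W'$. If $\pi_W^{-1}(g)$ and $\pi_{W'}^{-1}(g')$ contained
integer points congruent modulo $2$, then $\bar y\in\Z^n+W+W'$, against $(*)$. The
integer points of $\pi_W^{-1}(G_W)$ meet exactly $2^j\kappa_W$ classes of $\Z^n$
modulo $2$, and we have just seen that these sets of classes are disjoint for
different $W$. This gives the first inequality in \eqref{eq:few}.

Suppose next that $W=W'$, $g\ne g'$ and $g\equiv g'\pmod q$. Then $\bar y\in\Z^n+W$,
since $q$ is even. Rounding $(y_g-y_{g'})/q$ along $W$ gives an integer vector
$v\notin W$ with
\[
\|v\|_p\le2/q+2n^2\varepsilon_j\le4n^2\varepsilon_j=\varepsilon_{j+1}/4 .
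\]
This contradicts $(*)$ for $V=W+\R v$. Hence $|G_W|\le q^n$. There are at most $2^n$
directions $W$, so \eqref{eq:few} is proved.

\emph{Step 3: linear relations among the top flats.} Take one real unknown $\phi_g$
for each element $g$ of the disjoint union of the sets $G_W$. Consider the equations
\[
\phi_g+\phi_{g'}=2\phi_{(g+g')/2}\qquad(g,g'\text{ in the same }G_W,\ g\equiv g'\bmod2).
\]
Modulo $2$ they say that $\phi$ is constant on each parity class of each $G_W$. The
rank of an integer matrix over $\R$ is at least its rank modulo $2$. So the real
solution space has dimension at most $\sum_W\kappa_W\le2^{n-j}$. Each of the $n-j$
coordinates of $g$ is a solution.

For $1\le t\le B$, let $\mathcal E_{j,t}$ be the family of subspaces of $\R^t$ that
have dimension at most $2^{n-j}$ and are coordinate projections of the solution space
of some system of equations $\phi_a+\phi_b=2\phi_c$ in at most $B$ unknowns. This
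family is finite and does not depend on $Q$ or $x$. Call
$(g_1,\dots,g_t)\in(\R^{n-j})^t$ \emph{admissible} if its $n-j$ coordinate vectors in
$\R^t$ lie in a common member of $\mathcal E_{j,t}$. The admissible tuples form a
union of a bounded number of rational subspaces, each of dimension at most
$(n-j)2^{n-j}$. We have shown that every tuple of distinct top flats is admissible.

\emph{Step 4: inclusion--exclusion.} Fix an order on the pieces. Let $J$ be a set of
pieces of depth $j$ with $1\le|J|\le B$. Let $S_J$ be the set of $x$ such that every
piece in $J$ has a point $(x,g)$ over $x$, and the tuple of these $g$ is admissible.
Put
\[
\chi_j=\sum_J(-1)^{|J|-1}\mathbf 1_{S_J}\qquad(0\le j\le n).
\]
If $x\notin S$, all $\chi_j(x)$ vanish. If $x\in S$ and its top flats have dimension
$j$, they correspond bijectively to the pieces of depth $j$ with a point over $x$. By
Steps 2 and 3, every nonempty set of these pieces is counted, so $\chi_j(x)=1$.
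Therefore
\[
\mathbf 1_S=1-\prod_{j=0}^n(1-\chi_j).
\]

Expand the product, and apply inclusion--exclusion to each union of subspaces. The
constant term cancels. What remains is a sum of polynomially many terms
$\pm\mathbf 1_{S'}$. Each $S'$ is the set of $x$ over which a bounded number of
prescribed pieces have a point, the tuple of depth $j$ being confined to a prescribed
subspace of dimension at most $(n-j)2^{n-j}$. These points are unique by Step 1.

Write each $g$ as $g^0+qg^1$, where $g^0$ is the residue that belongs to its piece.
Then $S'$ is an injective image of the integer points of a polytope. This polytope
lies in a space of bounded dimension, and its own dimension is at most
\[
d+\sum_{j=0}^n(n-j)2^{n-j}=d+(n-1)2^{n+1}+2 .
\]
Lemma \ref{lem:inj} completes the proof.
\end{proof}

\begin{theo}\label{theo:upper}
Assume that $n$ is fixed, while $m$ and $k$ are part of the input. A signed
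representation of $f(X_E;z)$ of index at most $n2^{n+1}$ can be computed in polynomial
time.
\end{theo}

\begin{proof}
As in \cite{BP07}, the dominated points are the projection onto $x$ of the integer
points of
\[
\Big\{(x,y)\in P\times P:\ Cy\ge Cx,\ \sum_ic_i(y-x)\ge1\Big\}.
\]
Apply Theorem \ref{theo:proj} with $d=n$, and subtract the result from Barvinok's
representation of $f(P\cap\Z^n;z)$. The bound follows from $n+2\le2^{n+1}$.
\end{proof}

\section{A lower bound on the number of binomials}

From now on, implied constants depend only on $n$. The next example has $2^{n-2}$
planar layers. Each layer is a thin parallelogram, but the points that are dominated
from all the other layers at once form a progression with $2^{n-1}$ independent
directions.

\begin{theo}\label{theo:index}
Let $n\ge2$ and $r=2^{n-1}$. For every sufficiently large integer $H$ there is an
instance with $n$ variables, two objectives and size $O(\log H)$ such that every
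representation of $f(X_E;z)$ of index less than $r$ has weight $\Omega(H^{1/r})$.
\end{theo}

\begin{proof}
\emph{Step 1: the instance.} The numbers $N_l=1+l\,r!\,H^3$, for $l=1,\dots,r$, are
pairwise coprime. Let $N$ be their product. Distribute them in pairs
$(N_\beta,N'_\beta)$ among the $r/2$ vectors $\beta\in\{0,1\}^{n-2}$, giving
$(N_1,N_2)$ to $\beta=0$. Choose integers $M_\beta,M'_\beta=O(H^3)$ with
$N_\beta M'_\beta-N'_\beta M_\beta=1$, and define the linear forms
\[
u_\beta=N_\beta(M'_\beta x_1-N'_\beta x_2),\qquad
u'_\beta=N'_\beta(N_\beta x_2-M_\beta x_1).
\]
Then $u_\beta+u'_\beta=x_1$, and $(u_\beta,u'_\beta)$ maps $\Z^2$ bijectively onto
$N_\beta\Z\times N'_\beta\Z$. By Remark \ref{rem:layers}, we may take as feasible set
the union of the layers
\[
X_\beta=\{(x_1,x_2,\beta)\in\Z^n:\ |x_1|\le HN,\ |u_\beta-u'_\beta|\le H\}.
\]
The two objectives are $H(x_3+\dots+x_n)\pm x_1$. The size is $O(\log H)$.

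Write $|\beta|$ for the number of ones in $\beta$. A point $y\in X_{\beta'}$ dominates
$x\in X_\beta$ if and only if
\begin{equation}\label{eq:dom}
|\beta'|>|\beta|\qquad\text{and}\qquad|y_1-x_1|\le H(|\beta'|-|\beta|).
\end{equation}
Two distinct points of a layer differ by more than $H^3$ in $u_\beta$ or in
$u'_\beta$, and so by more than $2H^3-2H$ in $x_1$. For large $H$, a point is
therefore dominated by at most one point of each layer.

\emph{Step 2: isolating one set.} For $J\subseteq\{\beta':|\beta'|>|\beta|\}$, let
$X_{\beta,J}$ be the set of points of $X_\beta$ that are dominated from every layer in
$J$. Then
\[
f(X_E;z)=\sum_\beta\sum_J(-1)^{|J|}f(X_{\beta,J};z).
\]
By Step 1, $X_{\beta,J}$ is an injective image of the integer points of a polytope in
$\R^{2+2|J|}$. We have $2+2|J|\le r-2$, except when $\beta=0$ and $J$ consists of all
the nonzero vectors. Let $S$ be this exceptional set.

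Suppose that $f(X_E;z)$ has a representation of index less than $r$ and weight
$\omega_0$. Applying Lemma \ref{lem:inj} to all the other sets, we obtain a
representation of $f(S;z)$ of index at most $r-1$, whose weight is at most an integer
\begin{equation}\label{eq:omega}
\omega\le\omega_0+(\log H)^{O(1)}.
\end{equation}

\emph{Step 3: the shape of $S$.} Choosing one point $(x_1,x_2)\in\Z^2$ for each
$\beta$ amounts to choosing a vector $u=(u_1,\dots,u_r)$ in the lattice
$\Lambda=\prod_lN_l\Z$. By the Chinese remainder theorem, the map
$u\mapsto(u_l-u_1)_{l\ge2}$ sends $\Lambda$ onto $\Z^{r-1}$, and its kernel is
generated by $(N,\dots,N)$. Complete this vector to a basis of $\Lambda$ by preimages
of the unit vectors that have $0\le u_1<N$. The coordinates $\xi\in\Z^r$ of $u$ in
this basis satisfy
\[
u_l-u_1=\xi_l\quad(l\ge2),\qquad|u_1-N\xi_1|\le N\sum_{l\ge2}|\xi_l| .
\]
Let $\varphi(\xi)=(x_1,x_2,0,\dots,0)$ be the point chosen for $\beta=0$. The map
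$\varphi:\Z^r\to\Z^n$ is linear. With $U=rnH$, it has three properties.
\begin{enumerate}
\item[(i)] If $0<\|\xi\|_\infty\le H^3$, then $\varphi(\xi)\ne0$.
\item[(ii)] If $\|\xi\|_\infty\le H/(4r)$, then $\varphi(\xi)\in S$.
\item[(iii)] Every point of $S$ is $\varphi(\xi)$ for some $\xi$ with
$\|\xi\|_\infty\le U$.
\end{enumerate}

For (i), $\varphi(\xi)=0$ gives $u_1=0$. Then $N_l$ divides $\xi_l$ for $l\ge2$, so
these coordinates vanish, and then so does $\xi_1$.

For (ii), we have $|u_l|\le HN/2$ and $|u_l-u_{l'}|\le H/2$ for all $l,l'$. So each
chosen point lies in its layer, and their first coordinates differ by at most $H$.
Now use \eqref{eq:dom}.

For (iii), choose the given point together with the points that dominate it. Each
$u_l$ is within $H/2$ of half the first coordinate of its point. Hence
$|u_1|\le HN$, and \eqref{eq:dom} gives $|\xi_l|\le nH$ for $l\ge2$. It follows that
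$|\xi_1|\le H+(r-1)nH\le U$.

\emph{Step 4: the estimate.} We show that $\omega=\Omega(H^{1/r})$, which suffices by
\eqref{eq:omega}. We may assume that $\omega\le H^{1/2}$. Let
$\Gamma=[-2rU,2rU]^r\cap\Z^r$, a cube with $h=4rU+1$ points on each side, and let
$G=\varphi(\Gamma)$. By (i), $\varphi$ is injective on $\Gamma$. By (iii), every
$\alpha\in S$ satisfies
\[
|G\cap(G+\alpha)|\ge(1-U/h)^r|G|\ge|G|/2 .
\]

Put $T=16(r-1)\omega h=O(H^{3/2})$, and let $v\ne0$. Suppose that $g$, $g+lv$ and
$g+l'v$, with $|l|,|l'|<T$, are the images of $\xi^0,\xi,\xi'\in\Gamma$. The vector
$l'(\xi-\xi^0)-l(\xi'-\xi^0)$ lies in the kernel of $\varphi$, and its entries are at
most $2Th=O(H^{5/2})$ in absolute value. By (i) it is zero. Thus the points $g+lv$ of
$G$ with $|l|<T$ come from collinear points of $\Gamma$, and there are at most $h$ of
them.

Lemma \ref{lem:torus} now applies with $s=r-1$. Together with (i) and (ii), it gives
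\[
\Big(\frac H{4r}\Big)^r\le|S|\le4\omega T^{r-1}=O(\omega^rH^{r-1}).
\]
Hence $\omega^r=\Omega(H)$.
\end{proof}

The bound $\Omega(H^{1/r})$ is exponential in the size of the instance. Theorems
\ref{theo:plane}, \ref{theo:upper} and \ref{theo:index} therefore give the following.

\begin{coro}\label{coro:sigma}
For $n\ge2$ we have $2^{n-1}\le\sigma(n)\le n2^{n+1}$. Moreover, $\sigma(n)\le n$ if and
only if $n\le2$.
\end{coro}

\begin{remark}[Digging]
The proof of \cite[Theorem 4.2]{BP07} expands each summand of $f(X_E;z)$ over an
$n$-dimensional box, with one dimension for each binomial. By Corollary
\ref{coro:sigma}, a signed sum of polynomially many such summands need not exist when
$n\ge3$. The bisection algorithm of \cite[Theorem 4.3]{BP07} does not rely on this
form and is not affected.
\end{remark}

\begin{remark}[Projections]
For $n\ge3$, Theorem \ref{theo:index} also holds for the set of dominated points,
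because $f(P\cap\Z^n;z)$ has a short signed representation of index $n<2^{n-1}$. That
set is a projection from $\R^{2n}$. Together with Theorem \ref{theo:proj}, this shows
that the best index in the signed projection theorem, for coordinate projections of
polytopes in $\R^d$, is $2^{\Theta(d)}$.
\end{remark}

\section{A lower bound on the number of terms}

We now allow many more binomials and let the number of objectives grow. The feasible
set below has a signed representation with $O(1)$ terms, so the length is caused by
the objectives.

\begin{theo}\label{theo:length}
Let $n\ge7$ and $R=2^{n-7}$. For every sufficiently large $k$ there is an instance with
$n$ variables, $k$ objectives, $O(1)$ constraints and size $O(k\log^3k)$ such that
every representation of $f(X_E;z)$ of index at most $\log_2k$ has weight
$\Omega(k^R/\log k)$.
\end{theo}

\begin{proof}
\emph{Step 1: the instance.} Put
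\[
p=n-7,\quad q=k-2p-5,\quad s=\lceil\log_2k\rceil,\quad H=2^{s^3},\quad V=q^2H,\quad D=qV .
\]
The variables are $t,x,a,u,v,y,\tau,\beta_1,\dots,\beta_p$, in this order. All
feasible points have $0\le t\le H-1$ and $0\le x\le D^R-1$. We write
\[
x=\sum_{j=0}^{R-1}(a_j+qv_j)D^j,\qquad0\le a_j<q,\quad0\le v_j<V .
\]
In the \emph{base layer} all the other variables are zero. There are also $R$
\emph{upper layers}, in which $\tau=1$. They correspond to the vectors
$\beta\in\{0,1\}^p$ and are numbered $j=0,\dots,R-1$. Upper layer $j$ has the
constraints
\[
0\le a\le q-1,\quad0\le v\le V-1,\quad u=Ha+t,\quad0\le x-D^j(a+qv+Dy)\le D^j-1 .
\]
It has exactly one point for each pair $(t,x)$, and this point has $a=a_j$ and
$v=v_j$. Remark \ref{rem:layers} describes the union of the layers by $O(1)$
constraints. The $k$ objectives are
\[
\pm t,\quad\pm x,\quad\tau,\quad\beta_l,\ \tau-\beta_l\ \ (1\le l\le p),\quad
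v-iu+H\tbinom{i+1}2\tau\ \ (0\le i<q).
\]
All the data have $O(s^3)$ bits.

\emph{Step 2: the nondominated set.} If one point dominates another, they have the
same $t$ and $x$. The objectives $\tau$, $\beta_l$ and $\tau-\beta_l$ then show that
every point of an upper layer is nondominated.

Let $u=Ha+t$. The quantity $iu-H\binom{i+1}2$ changes by $u-Hi$ on passing from $i-1$
to $i$. So it is largest at $i=a$, where it equals
\[
\psi(a,t)=at+H\tbinom a2\in[0,V).
\]
Hence a base point is dominated from upper layer $j$ exactly when
$v_j\ge\psi(a_j,t)$. The nondominated base points have the generating function
\[
F=\sum_{\mathbf a\in\{0,\dots,q-1\}^R}\ \sum_{t=0}^{H-1}z_1^t\prod_{j=0}^{R-1}
z_2^{a_jD^j}\,\frac{1-z_2^{qD^j\psi(a_j,t)}}{1-z_2^{qD^j}} .
\]
Multiply by $\Theta=\prod_j(1-z_2^{qD^j})$ and expand. For certain integers
$e(\mathbf a,J)$ we get
\begin{equation}\label{eq:segments}
\Theta F=\sum_{\mathbf a}\ \sum_{J\subseteq\{0,\dots,R-1\}}(-1)^{|J|}z_2^{e(\mathbf a,J)}
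\sum_{t=0}^{H-1}z^{t\,d(\mathbf a,J)},
\end{equation}
where
\[
d(\mathbf a,J)=\Big(1,\ q\sum_{j\in J}a_jD^j,\ 0,\dots,0\Big).
\]
Call $d(\mathbf a,J)$ \emph{principal} if $|J|=R$ and no $a_j$ is zero. There are
$(q-1)^R$ principal vectors. By uniqueness of digits in base $D$, each of them occurs
once in \eqref{eq:segments} and is parallel to no other $d(\mathbf a,J)$.

The difference $f(X_E;z)-F$ is the sum of the generating functions of the upper
layers. Upper layer $j$ is parametrized by $t,a,v,y$ and the remainder of $x$ modulo
$D^j$, which range independently over intervals. Its generating function is thus a
product of five finite geometric series, and has a signed representation with $32$
terms and index $5$. The step for the remainder is $(0,1,0,\dots,0)$. Each of the other
four steps has a nonzero entry outside the first two coordinates. So none of them is
parallel to a principal vector.

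\emph{Step 3: the estimate.} Consider a representation of $f(X_E;z)$ of index at most
$s$. Let $\omega_0$ be its weight rounded up, and suppose that $s\omega_0<(q-1)^R$.
Then some principal vector $d$ is parallel to none of its steps. Let
$S=\{td:0\le t<H\}$.

Subtract the upper layers from the representation, multiply by $\Theta$, and solve
\eqref{eq:segments} for the series with step $d$. Since $s\ge5$ for large $k$, this
gives a representation of $f(S;z)$ of index at most $s$ and weight at most
\[
\omega=2^R(\omega_0+32R+2q^R)=O(k^R).
\]
None of its steps is parallel to $d$. Hence Lemma \ref{lem:torus} applies with
$G=\{td:0\le t<2H\}$ and $h=1$. It gives
\[
2^{s^3}=H\le4\omega(16s\omega)^s=2^{O(s^2)},
\]
which is false for large $k$. Therefore $\omega_0\ge(q-1)^R/s$.
\end{proof}

\begin{coro}
Let $n\ge7$ and $s$ be fixed. Suppose that an algorithm outputs a signed
representation of $f(X_E;z)$ of index at most $s$ for every instance with $n$
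variables, in time $O(L^\delta)$ on instances of size $L$. Then $\delta\ge2^{n-7}$.
\end{coro}

\begin{remark}[Large coefficients]
The moduli of the coefficients are used only in the last line of the proof of Lemma
\ref{lem:torus}. We have not proved that Theorems \ref{theo:index} and
\ref{theo:length} hold for the number of terms alone when the coefficients are
unrestricted. We leave this open, as well as the exact value of $\sigma(n)$ for
$n\ge3$.
\end{remark}

\end{document}
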